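\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\EQ}{\mathbb{E}^{\mathbb{Q}}}
\newcommand{\e}{\varepsilon}

\begin{document}

\title{Robust optimal stopping with ambiguous fast switching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper is concerned with max-min optimal stopping of a diffusion modulated by a
two-time-scale Markov chain, when the \emph{transition rates are ambiguous}, under a relative
entropy penalty, and the \emph{stopping reward depends on the fast regime}. The data are bounded
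and Lipschitz, the diffusion is non-degenerate and of any dimension, and the fast groups of regimes
are irreducible. First, we introduce a limit system indexed by the strongly connected \emph{sets}
of regimes, and prove a comparison principle for it. Then, we show that the value functions
converge uniformly to its solution whenever the product of the time-scale parameter and the
ambiguity factor of the fast rates tends to some $\kappa\in[0,\infty]$. For $\kappa=0$, the limit
is an averaged obstacle problem. For $\kappa>0$, \emph{averaging can fail}: the continuing regimes
of each group share one value for all data if and only if the transition graph of each group is
complete, and in that case the limit is a \emph{multi-phase} obstacle problem. Finally, we solve
the limit problem of selling a geometric Brownian stock whose transaction fee switches between two
levels at ambiguous rates. Smooth fit holds before the limit, and is lost in the limit exactly when
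$\kappa\in(0,\infty)$ exceeds an explicit critical value.
\end{abstract}

\section{Introduction}

When a Markov chain moves rapidly inside several groups of states and slowly between them, a
control problem driven by the chain can usually be simplified by \emph{aggregation}: each group is
treated as one state, with coefficients averaged against its stationary distribution; see Yin and
Zhang \cite{YZ}. Recent instances of averaging include optimal switching (Chen et al.\ \cite{CLW}),
derivative pricing (Cotton \cite{Cotton}), and mean field games of stopping with a fast diffusion
(Dumitrescu et al.\ \cite{DGT}). For Hamilton-Jacobi systems, Mitake and Tran \cite{MT} showed that
regime-dependent initial or boundary data create layers, while all components still have the same
limit.

Lv, Wu, Xiong, and Zhang \cite{LWXZ} brought aggregation to \emph{robust} optimal stopping, in
which an adversary distorts the model and pays a relative entropy penalty, as in Hansen and Sargent
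\cite{HS}. They showed that the limit value is constant on each group and solves an averaged
variational inequality. In their model the adversary changes the drift but not the generator of the
chain, and in their limit theorem the stopping reward does not depend on the regime. Related
problems without one of these restrictions have been studied. Jacka and Ocejo \cite{JO} treat
American options with transition rates in compact sets and a reward independent of the regime. Azze
et al.\ \cite{ADF} treat ergodic control under drift and intensity uncertainty. Arai and Takenaka
\cite{AT} allow stopping in only one regime, without ambiguity.

This paper asks whether aggregation survives when \emph{both} restrictions are removed. The two
features interact. If the reward depends on a fast regime, the stopper can wait a moment for the
best regime at almost no cost. If the rates are ambiguous, the adversary can answer by
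\emph{confining} the chain to a set of regimes with poor rewards. Which sets are worth using
depends on the unknown value function. Let $\e$ be the time-scale parameter and $\eta$ the
ambiguity factor of the fast rates. Confinement produces entropy at a rate of order $1/\e$, so its
price is governed by $\kappa=\lim\e\eta$. We formulate the problem in Section \ref{PF} and derive
its Hamilton-Jacobi-Bellman (HJB) equation in Section \ref{VS}. The limit system is introduced in
Section \ref{CP}, convergence is proved in Section \ref{TTS}, and the structure of the limit is
described in Section \ref{AG}. A stock selling problem is solved in Section \ref{SS}.

There are three contributions. The first two assume bounded Lipschitz data, a non-degenerate
diffusion, and irreducible groups.
(i) We identify the limit for every $\kappa\in[0,\infty]$, prove uniform convergence, and obtain
nearly optimal stopping rules (Theorems \ref{comparison} and \ref{main}). The limit system has a
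pair of inequalities for each strongly connected set of regimes. To our knowledge, it has not
appeared before.
(ii) We determine when the regimes aggregate. They do if $\kappa=0$ or if the reward is constant on
groups (Theorem \ref{averaged}). For $\kappa>0$, the continuing regimes of each group have a common
value for all data exactly when every group is a complete graph. Even then, the limit equation has
one phase for each level of the reward (Theorems \ref{complete} and \ref{bottleneck}).
(iii) For a stock with an unambiguous geometric Brownian price and two transaction fees, we compute
the limit for $0<\kappa<\infty$ and find the value of $\kappa$ beyond which smooth fit is lost
(Theorem \ref{stock}). We do not obtain a rate of convergence.

Several tools are borrowed. Principal eigenvalues as effective Hamiltonians come from large
deviation theory; see Donsker and Varadhan \cite{DV} and, for fast coupled systems without
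obstacles, Evans and Souganidis \cite{ES}. We use the half-relaxed limits of Barles and Perthame
\cite{BP}, the perturbed test functions of Evans \cite{Evans}, and a convexity device for quadratic
gradient terms as in Da Lio and Ley \cite{DL}. The new points are the form of the limit system and
the selection, in the comparison proof, of a set of regimes on which both inequalities apply.

\section{Problem formulation}\label{PF}

Let $\M=\{1,\ldots,m\}=\M_1\cup\cdots\cup\M_L$ be divided into groups. Let $\alpha_t$ be a Markov
chain on $\M$ with generator
\[
Q^\e=\frac1\e\widetilde Q+\widehat Q,\qquad
\widetilde Q=(\lambda_{ij})={\rm diag}\{\widetilde Q^1,\ldots,\widetilde Q^L\},\qquad
\widehat Q=(\widehat\lambda_{ij}),
\]
where $\widehat Q$ is a generator and $\widetilde Q^k$ is an irreducible generator on $\M_k$ with
stationary distribution $\nu^k$. We write $i\to j$ if $i\neq j$ and $\lambda_{ij}>0$, and we put
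$\lambda_i=-\lambda_{ii}$. The symbol $\sum_{i\to j}$ denotes a sum over $j$. The chain is built
from independent Poisson clocks: it jumps from $i$ to $j$ when a \emph{fast} clock of rate
$\lambda_{ij}/\e$ or a \emph{slow} clock of rate $\widehat\lambda_{ij}$ rings. Let $B$ be an
independent $d$-dimensional Brownian motion, and let $\{\mathcal F_t\}$ be the usual filtration of
$B$ and the clocks. Under the reference measure $\mathbb P$,
\[
dX_t=b_{\alpha_t}(X_t)dt+\sigma_{\alpha_t}(X_t)dB_t,\qquad X_0=x\in\R^d,\quad\alpha_0=i.
\]
The running reward is $f_i$, the stopping reward is $g_i$, and the discount rate is $r>0$. In
Sections \ref{PF}--\ref{AG} we assume:

\medskip
(A1) The functions $b_i,\sigma_i,f_i,g_i$ are bounded and Lipschitz continuous on $\R^d$.

(A2) The matrices $\sigma_i\sigma_i^\top$ are uniformly positive definite.
\medskip

A control of the adversary is a bounded predictable process $\pi=(q,a,\widehat a)$ with values in
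$\R^d\times(0,\infty)^m\times(0,\infty)^m$, with $a$ and $\widehat a$ bounded away from zero. Denote
the set of controls by $\mathcal U$. By Girsanov's theorem, $\pi$ defines a measure
$\mathbb Q\sim\mathbb P$ on each $\mathcal F_T$. Under $\mathbb Q$, the process
$B_t-\int_0^tq_sds$ is a Brownian motion, and the intensities of the fast and slow clocks leading
from $\alpha_{t-}$ to $j$ are multiplied by $a_t^j$ and $\widehat a_t^j$, respectively. With
$\ell(a)=a\log a-a+1$, the penalty rate is
\[
\Theta_i(\pi)=\frac{|q|^2}{2\theta}+\frac1\eta\sum_{i\to j}\frac{\lambda_{ij}}\e\ell(a^j)
+\frac1\zeta\sum_{j\neq i}\widehat\lambda_{ij}\ell(\widehat a^j).
\]
Here $\theta,\eta,\zeta\geq0$ are \emph{ambiguity factors}. A zero factor means that the
corresponding control is frozen ($q=0$, $a=1$, or $\widehat a=1$) and its term is absent. The
entropic model of \cite{LWXZ} has $\eta=\zeta=0$. If $\theta=\eta=\zeta>0$, then $\theta\Theta$ is
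the rate of relative entropy of $\mathbb Q$ with respect to $\mathbb P$.

Let $\mathcal T$ be the set of bounded stopping times. The reward functional and the value function
are
\begin{align*}
J(x,i;\tau,\pi)&=\EQ\bigg[\int_0^\tau e^{-rt}\Big(f_{\alpha_t}(X_t)+\Theta_{\alpha_t}(\pi_t)\Big)dt
+e^{-r\tau}g_{\alpha_\tau}(X_\tau)\bigg],\\
V_i^\e(x)&=\sup_{\tau\in\mathcal T}\inf_{\pi\in\mathcal U}J(x,i;\tau,\pi).
\end{align*}
We keep $\theta$ and $\zeta$ fixed, allow $\eta=\eta_\e$ to vary, and assume:

\medskip
(A3) $\kappa_\e\doteq\e\eta_\e\to\kappa\in[0,\infty]$ as $\e\to0$.
\medskip

Throughout, $\|\cdot\|$ is the supremum norm over $x$ and $i$, and $C_0=\max\{\|g\|,\|f\|/r\}$. A
scalar is added to a vector componentwise.

\section{Viscosity solution}\label{VS}

Put $h_0(z)=z$ and, for $k>0$,
\[
h_k(z)=\inf_{a>0}\Big\{az+\frac{\ell(a)}k\Big\}=\frac{1-e^{-kz}}k .
\]
The function $h_k$ is increasing and concave, $h_k(0)=0$, and $h_k(z)\leq\min\{z,1/k\}$. For
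$z\in\R^m$, $p\in\R^d$, and a symmetric matrix $X$, let
\[
F_i(x,z,p,X)=\frac12{\rm tr}(\sigma_i\sigma_i^\top(x)X)+b_i(x)\cdot p
-\frac\theta2|\sigma_i^\top(x)p|^2+f_i(x)+\sum_{j\neq i}\widehat\lambda_{ij}h_\zeta(z_j),
\]
and let $F=(F_1,\ldots,F_m)$. The HJB equation is
\begin{equation}\label{HJB}
\min\{\G_i[u],\,u_i-g_i\}=0,\qquad i\in\M,
\end{equation}
where
\[
\G_i[u]=ru_i-F_i(x,u-u_i,Du_i,D^2u_i)-\sum_{i\to j}\lambda_{ij}h_{\kappa_\e}\Big(\frac{u_j-u_i}\e\Big).
\]
As usual for weakly coupled systems, test functions replace only $Du_i$ and $D^2u_i$. The next
theorem is proved by the classical penalty method.

\begin{theorem}\label{prelimit}
Let (A1)-(A2) hold. Then $V^\e$ is a continuous viscosity solution to (\ref{HJB}), and
$\|V^\e\|\leq C_0$. Moreover, let $v$ be continuous with $\|V^\e-v\|<\delta$, and put
\begin{equation}\label{rule}
\tau_\delta=\inf\{t\geq0:v_{\alpha_t}(X_t)\leq g_{\alpha_t}(X_t)+\delta\}.
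\end{equation}
Then, for all $x$, $i$, and $T>0$,
\begin{equation}\label{near}
\inf_{\pi\in\mathcal U}J(x,i;\tau_\delta\wedge T,\pi)\geq V_i^\e(x)-2\delta-2C_0e^{-rT}.
\end{equation}
\end{theorem}

\begin{proof}
\textbf{Step 1.} For $n\geq1$, choose a smooth $\underline u$ with bounded derivatives such that
$g-3/n\leq\underline u\leq g-1/n$. For $k_n$ large, $\underline u$ is a subsolution and the constant
$C_0$ is a supersolution to
\begin{equation}\label{penal}
\G_i[u]=k_n(g_i-u_i)^+,\qquad i\in\M.
\end{equation}
Let $\mathcal L_i=\frac12{\rm tr}(\sigma_i\sigma_i^\top D^2)+b_i\cdot D$. Put $w_i=e^{-\theta u_i}$
if $\theta>0$, and $w_i=u_i$ if $\theta=0$. Then (\ref{penal}) takes the form
$-\mathcal L_iw_i=R_i(x,w)$. On the range between the two barriers, $R_i$ is bounded, Lipschitz,
and nondecreasing in $w_j$ for $j\neq i$.

For $K>0$, the operator $K-\mathcal L_i$ is an isomorphism from the H\"older space
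$C^{2,1/2}(\R^d)$ onto $C^{1/2}(\R^d)$, with an order-preserving inverse \cite[Chapter 4]{Krylov}.
Take $K$ large, start from one barrier, and iterate
$(K-\mathcal L_i)w_i^{l+1}=Kw_i^l+R_i(x,w^l)$, as in Sattinger \cite{Sattinger}. The iterates are
monotone and stay between the barriers. By interpolation, they are bounded in $C^{2,1/2}$. Their
limit gives a classical solution $u^n$ to (\ref{penal}) with bounded first and second derivatives
and with $g-3/n\leq u^n\leq C_0$.

\textbf{Step 2.} For $\tau\in\mathcal T$ and $\pi\in\mathcal U$, It\^o's formula and the definition
of $h_k$ give
\begin{equation}\label{Ito}
J(x,i;\tau,\pi)\geq u_i^n(x)-\EQ\bigg[\int_0^\tau e^{-rt}\G_{\alpha_t}[u^n](X_t)dt
+e^{-r\tau}(u^n-g)_{\alpha_\tau}(X_\tau)\bigg].
\end{equation}
Equality holds for the admissible feedback
\[
q=-\theta\sigma_i^\top Du_i^n,\qquad a^j=e^{-\eta(u_j^n-u_i^n)},\qquad
\widehat a^j=e^{-\zeta(u_j^n-u_i^n)},
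\]
evaluated at $(X_t,\alpha_{t-})$. Since $\G[u^n]\geq0$, it follows that $V^\e\leq u^n+3/n$.

Let $\tau^n$ be the first time at which $(u^n-g)_{\alpha_t}(X_t)\leq0$. Before $\tau^n$, the
integrand in (\ref{Ito}) vanishes. Taking $\tau=\tau^n\wedge T$ and letting $T\to\infty$, we get
$V^\e\geq u^n$. Hence $u^n\to V^\e$ uniformly, $V^\e$ is continuous, and $g\leq V^\e\leq C_0$. We
have $\G_i[u^n]\geq0$ everywhere, and $\G_i[u^n]=0$ on any compact subset of $\{V_i^\e>g_i\}$ for
large $n$. By stability of viscosity solutions, $V^\e$ solves (\ref{HJB}).

Finally, $\|u^n-v\|<\delta$ for large $n$. Then $\tau_\delta\leq\tau^n$, and $u^n-g\leq2\delta$ at
time $\tau_\delta$ if this time is finite. Take $\tau=\tau_\delta\wedge T$ in (\ref{Ito}) and let
$n\to\infty$ to obtain (\ref{near}).
\end{proof}

\section{Limit system and comparison principle}\label{CP}

Let $\C$ be the family of nonempty sets $S\subset\M$ that are \emph{strongly connected}, that is,
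any point of $S$ can be reached from any other along arrows inside $S$. Singletons and groups
belong to $\C$, and each $S\in\C$ lies in one group. Put
\[
\partial S=\{j\notin S:i\to j\text{ for some }i\in S\},\qquad
u^S=\max_{i\in S}u_i,\qquad u_S=\min_{i\in S}u_i.
\]
Note that $\partial S$ is empty exactly when $S$ is a group. Let
$\widetilde Q_S=(\lambda_{ij})_{i,j\in S}$ be the generator of the fast chain killed on leaving
$S$. Let $\rho$ denote the Perron eigenvalue of an irreducible matrix with nonnegative off-diagonal
entries. For $y\in\R^m$, define the \emph{effective Hamiltonian}
\[
H_S(y)=
\begin{cases}
-\kappa^{-1}\rho\big(\widetilde Q_S-\kappa\,{\rm diag}(y_i)_{i\in S}\big),&0<\kappa<\infty,\\
\min_{i\in S}y_i,&\kappa=\infty,\\
\sum_{i\in\M_k}\nu_i^ky_i,&\kappa=0,\ S=\M_k,\\
+\infty,&\kappa=0,\ S\text{ is not a group}.
\end{cases}
\]
One may think of $H_S(y)$ as the least average of $y$ plus penalty that the adversary can achieve
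while keeping the chain in $S$. Unless it is identically $+\infty$, $H_S$ is nondecreasing and
concave. Moreover,
\begin{equation}\label{Hprop}
H_S(y+c)=H_S(y)+c\ \ (c\in\R),\qquad H_S(0)\geq0,\qquad H_{S'}\leq H_S\ \ (S\subset S').
\end{equation}
These properties are clear for $\kappa\in\{0,\infty\}$. Otherwise they follow from H\"older's
inequality and the Feynman-Kac formula
\[
-\kappa H_S(y)=\lim_{t\to\infty}\frac1t\log\mathbb E_i
\Big[e^{-\kappa\int_0^ty_{\widetilde\alpha_s}ds};\ \widetilde\alpha_s\in S\text{ for all }s\leq t\Big],
\qquad i\in S,
\]
where $\widetilde\alpha$ has generator $\widetilde Q$. In particular, a finite $H_S$ is
$1$-Lipschitz for the maximum norm.

\begin{definition}\label{def}
A bounded upper semicontinuous $u:\R^d\to\R^m$ is a subsolution to the limit system if:

{\rm(a1)} $u_i\leq\max\{g_i,u_j\}$ whenever $i\to j$;

{\rm(a2)} whenever $S\in\C$, $\varphi\in C^2$, and $u^S-\varphi$ has a local maximum at a point $x$
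with $u^S(x)>g^S(x)$, we have, at $x$,
\[
ru^S\leq H_S\big(F(x,u-u^S,D\varphi,D^2\varphi)\big).
\]
A bounded lower semicontinuous $v:\R^d\to\R^m$ is a supersolution if:

{\rm(b1)} $v_i\geq g_i$ for all $i$;

{\rm(b2)} whenever $S\in\C$, $\varphi\in C^2$, and $v_S-\varphi$ has a local minimum at a point $x$
with $v_S(x)<v_j(x)$ for all $j\in\partial S$, we have, at $x$,
\[
rv_S\geq H_S\big(F(x,v-v_S,D\varphi,D^2\varphi)\big).
\]
A solution is a function that is both a subsolution and a supersolution.
\end{definition}

\begin{remark}
Condition (a1) says that the adversary can force any fast transition at once and for free, unless
the stopper stops first. Condition (a2) says that he can confine the chain to any $S\in\C$.
Condition (b2) says that he must do so when every exit from $S$ would raise the value.
\end{remark}

\begin{theorem}\label{comparison}
Let (A1) hold and let $\kappa\in[0,\infty]$. If $u$ is a subsolution and $v$ is a supersolution to
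the limit system, then $u\leq v$.
\end{theorem}

\begin{proof}
Let $\psi(x)=-\|g\|-(1+|x|^2)^{1/2}$. For $s\in(0,1)$, put
\[
M_s=\max_{x,i}\{(1-s)u_i(x)+s\psi(x)-v_i(x)\}.
\]
It suffices to show that $M_s\leq Cs$ with $C$ independent of $s$, and then to let $s\to0$. Suppose
that $M_s>0$, and let $(\bar x,i_0)$ be a maximum point.

\textbf{Step 1.} We select a set of regimes. Let
\[
A=\{i\in\M:u_i(\bar x)=u_{i_0}(\bar x),\ v_i(\bar x)=v_{i_0}(\bar x)\}.
\]
Take $i\in A$ and $i\to j$, and evaluate all functions at $\bar x$. We have
$(1-s)u_i+s\psi>v_i\geq g_i$ and $\psi\leq g_i$, so $u_i>g_i$. By (a1), $u_j\geq u_i$. By
maximality,
\[
v_j-v_i\geq(1-s)(u_j-u_i)\geq0.
\]
Hence either $j\in A$ or $v_j>v_i$. The finite directed graph induced on $A$ has a strongly
connected component $S$ from which no arrow leads to $A\setminus S$. For this $S\in\C$,
\begin{equation}\label{strict}
u^S(\bar x)>g^S(\bar x),\qquad v_S(\bar x)<v_j(\bar x)\quad\text{for all }j\in\partial S.
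\end{equation}

\textbf{Step 2.} The function $\Psi=(1-s)u^S+s\psi-v_S$ equals $M_s$ at $\bar x$. We claim that
$\Psi\leq M_s$ near $\bar x$. Otherwise, $\Psi(x_n)>M_s$ for some $x_n\to\bar x$. The lower
semicontinuity of $v_S$ gives $\liminf u^S(x_n)\geq u^S(\bar x)$, so $u^S(x_n)>g^S(x_n)$ for large
$n$. If $i\in S$ attains $u^S(x_n)$ and $i\to j\in S$, then (a1) shows that $j$ attains it too.
Since $S$ is strongly connected, $u_j(x_n)=u^S(x_n)$ for all $j\in S$. Choosing $j\in S$ with
$v_j(x_n)=v_S(x_n)$, we get $\Psi(x_n)\leq M_s$, a contradiction.

\textbf{Step 3.} Let $(x_\gamma,y_\gamma)$ maximize
\[
(1-s)u^S(x)+s\psi(x)-|x-\bar x|^4-v_S(y)-\frac{|x-y|^2}{2\gamma}
\]
over $x,y$ in a small closed ball centered at $\bar x$. By Step 2 and the standard doubling
argument \cite[Section 3]{CIL}, as $\gamma\to0$,
\[
x_\gamma,y_\gamma\to\bar x,\qquad\frac{|x_\gamma-y_\gamma|^2}\gamma\to0,\qquad
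u^S(x_\gamma)\to u^S(\bar x),\qquad v_S(y_\gamma)\to v_S(\bar x).
\]
Below, $o(1)$ refers to $\gamma\to0$ with $s$ fixed. Put $p=(x_\gamma-y_\gamma)/\gamma$. The theorem
on sums \cite[Theorem 3.2]{CIL} provides $(p_1,X_1)\in\overline J^{2,+}u^S(x_\gamma)$,
$(p,Y)\in\overline J^{2,-}v_S(y_\gamma)$, and a matrix $X$ such that
\begin{gather*}
p=(1-s)p_1+sD\psi(x_\gamma)+o(1),\qquad X=(1-s)X_1+sD^2\psi(x_\gamma)+o(1),\\
{\rm tr}\big(\sigma_i\sigma_i^\top(x_\gamma)X-\sigma_i\sigma_i^\top(y_\gamma)Y\big)
\leq\frac3\gamma|\sigma_i(x_\gamma)-\sigma_i(y_\gamma)|^2=o(1).
\end{gather*}
For small $\gamma$, the two conditions in (\ref{strict}) hold at $x_\gamma$ and $y_\gamma$,
respectively. They also hold along the sequences defining the closed jets, because each $v_j$ is
lower semicontinuous. Put $z=u(\bar x)-u^S(\bar x)$ and $z'=v(\bar x)-v_S(\bar x)$. Using (a2),
(b2), semicontinuity, and the monotonicity of $F$ in its second argument, we obtain
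\begin{equation}\label{two}
ru^S(\bar x)\leq H_S(F(x_\gamma,z,p_1,X_1))+o(1),\qquad
rv_S(\bar x)\geq H_S(F(y_\gamma,z',p,Y))-o(1).
\end{equation}
In particular, $H_S$ is finite.

By maximality, $z'\geq(1-s)z$. Hence $h_\zeta(z_j')\geq(1-s)h_\zeta(z_j)$ by concavity. Since
$|x_\gamma-y_\gamma||p|\to0$, we also have
\[
\sigma_i^\top(y_\gamma)p=(1-s)\sigma_i^\top(x_\gamma)p_1+s\big(\sigma_i^\top D\psi(x_\gamma)+o(1)\big).
\]
The convexity of $|\cdot|^2$ then gives
$|\sigma_i^\top(y_\gamma)p|^2\leq(1-s)|\sigma_i^\top(x_\gamma)p_1|^2+Cs+o(1)$. The remaining terms
of $F_i$ are affine in $(p,X)$, and $D\psi$ and $D^2\psi$ are bounded. Therefore
\[
F_i(y_\gamma,z',p,Y)\geq(1-s)F_i(x_\gamma,z,p_1,X_1)-Cs-o(1),\qquad i\in S,
\]
with $C$ independent of $s$. Concavity and $H_S(0)\geq0$ give $H_S((1-s)y)\geq(1-s)H_S(y)$. Thus
(\ref{two}) yields $rv_S(\bar x)\geq(1-s)ru^S(\bar x)-Cs$. Since $\psi\leq0$, we conclude that
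$rM_s\leq Cs$.
\end{proof}

\section{Two-time-scale limit}\label{TTS}

We first construct correctors. We use the convention $h_k(+\infty)=1/k$ for $k>0$.

\begin{lemma}\label{corrector}
Let (A3) hold, and let $S\in\C$, $y\in\R^m$, and $c\in\R$. For $i\in S$, write
\[
E_i^\e(\chi)=y_i+\sum_{i\to j}\lambda_{ij}h_{\kappa_\e}(\chi_j-\chi_i).
\]
{\rm(i)} If $c>H_S(y)$, there is $\chi$, finite on $S$ and equal to $+\infty$ off $S$, such that
$E_i^\e(\chi)\leq c$ for all $i\in S$ and all small $\e$.

\noindent{\rm(ii)} If $c<H_S(y)$, there is $\chi\in\R^m$ such that $E_i^\e(\chi)\geq c$ for all
$i\in S$ and all small $\e$.
\end{lemma}

\begin{proof}
\emph{Case 1: $0<\kappa<\infty$.} Let $\phi>0$ be a Perron eigenvector of
$\widetilde Q_S-\kappa\,{\rm diag}(y_i)$. Put $\chi_i=-\kappa^{-1}\log\phi_i$ on $S$, and
$\chi=+\infty$ off $S$. Then
\[
\lim_{\e\to0}E_i^\e(\chi)=y_i-\frac{(\widetilde Q_S\phi)_i}{\kappa\phi_i}=H_S(y).
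\]
This proves (i). For (ii), replace $+\infty$ by a large constant.

\emph{Case 2: $\kappa=\infty$.} For (ii), take $\chi=0$. For (i), let $i_0$ minimize $y$ on $S$, and
let $\chi_i$ be the length of a shortest path in $S$ from $i$ to $i_0$. Every term
$h_{\kappa_\e}(\chi_j-\chi_i)$ is at most $1/\kappa_\e\to0$, so
$\limsup E_{i_0}^\e(\chi)\leq y_{i_0}$. For $i\neq i_0$, one of these terms is
$h_{\kappa_\e}(-1)\to-\infty$.

\emph{Case 3: $\kappa=0$.} If $S=\M_k$, no arrow leaves $S$. A solution to the Poisson equation
$\widetilde Q^k\chi=H_S(y)-y$ on $S$ gives $E_i^\e(\chi)\to H_S(y)$, which proves both claims. If
$S$ is not a group, then (i) is void. The fast chain leaves $S$ almost surely, so $\widetilde Q_S$
is invertible. Solve $\widetilde Q_S\chi=c+1-y$ on $S$, and put $\chi=0$ off $S$. Then
$E_i^\e(\chi)\to c+1$.
\end{proof}

\begin{theorem}\label{main}
Let (A1)-(A3) hold. Then the limit system has a unique solution $v$, and
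\[
\lim_{\e\to0}\|V^\e-v\|=0.
\]
Moreover, for each $\delta>0$, the stopping rule (\ref{rule}) built from $v$ satisfies (\ref{near})
for all sufficiently small $\e$.
\end{theorem}

\begin{proof}
Fix a sequence $\e\to0$. By Theorem \ref{prelimit}, the half-relaxed limits
\[
\overline v_i(x)=\limsup_{\e\to0,\,x'\to x}V_i^\e(x'),\qquad
\underline v_i(x)=\liminf_{\e\to0,\,x'\to x}V_i^\e(x')
\]
are bounded. Subsequences are taken below without relabeling. As usual, the extrema in Definition
\ref{def} may be assumed strict.

\textbf{Step 1.} We show that $\underline v$ is a supersolution. Condition (b1) is clear. Let
$\underline v_S-\varphi$ have a strict local minimum at $x_0$, with
$\underline v_S(x_0)<\underline v_j(x_0)$ for $j\in\partial S$. Let $y$ be the value of
$F(x,\underline v-\underline v_S,D\varphi,D^2\varphi)$ at $x_0$. Take $c<H_S(y)$, and take $\chi$
from Lemma \ref{corrector}(ii).

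The lower half-relaxed limit of $\min_{j\in S}(V_j^\e-\e\chi_j)$ is $\underline v_S$. Hence
$\min_{j\in S}(V_j^\e-\e\chi_j)-\varphi$ has local minimum points $x_\e\to x_0$. We may assume that
the minimum over $j$ is attained there at a fixed $i\in S$, and that
$V_i^\e(x_\e)\to\underline v_S(x_0)$. Then $V_i^\e-\varphi$ has a local minimum at $x_\e$, and
\[
\frac{V_j^\e(x_\e)-V_i^\e(x_\e)}\e\geq\chi_j-\chi_i\qquad\text{whenever }i\to j.
\]
For $j\in S$, this holds by the choice of $i$. For $j\in\partial S$, it holds for small $\e$ because
the left-hand side tends to $+\infty$. By (\ref{HJB}) and the lemma, at $x_\e$,
\[
rV_i^\e\geq F_i(x_\e,V^\e-V_i^\e,D\varphi,D^2\varphi)-y_i+c.
\]
The lower limit of the term $F_i$ is at least $y_i$. So $r\underline v_S(x_0)\geq c$ for every
$c<H_S(y)$, which is (b2).

\textbf{Step 2.} We show that $\overline v$ satisfies (a2). Let $\overline v^S-\varphi$ have a
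strict local maximum at $x_0$, with $\overline v^S(x_0)>g^S(x_0)$. Let $y$ be the value of
$F(x,\overline v-\overline v^S,D\varphi,D^2\varphi)$ at $x_0$. We may assume that $H_S$ is finite.
Take $c>H_S(y)$, and take $\chi$ from Lemma \ref{corrector}(i).

Maximizing $\max_{j\in S}(V_j^\e-\e\chi_j)-\varphi$, we find $i\in S$ and local maximum points
$x_\e\to x_0$ of $V_i^\e-\varphi$ such that $V_i^\e(x_\e)\to\overline v^S(x_0)$ and
$(V_j^\e-V_i^\e)(x_\e)/\e\leq\chi_j-\chi_i$ for all $j$. For small $\e$, we have
$V_i^\e(x_\e)>g_i(x_\e)$. Hence, at $x_\e$,
\[
rV_i^\e\leq F_i(x_\e,V^\e-V_i^\e,D\varphi,D^2\varphi)-y_i+c.
\]
The upper limit of the term $F_i$ is at most $y_i$, so $r\overline v^S(x_0)\leq c$.

\textbf{Step 3.} Let $\kappa>0$. We show that $\overline v$ satisfies (a1). Suppose that $i\to j$
and $\overline v_i(x_0)>\max\{g_i(x_0),\overline v_j(x_0)\}$. Then there are $\delta>0$ and a closed
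ball centered at $x_0$ on which $g_i$ and $V_j^\e$ are at most $\overline v_i(x_0)-2\delta$ for small
$\e$. For a large fixed $K$, the maximum of $V_i^\e-K|x-x_0|^2$ over this ball is attained at an
interior point $x_\e$. Along a subsequence, $V_i^\e(x_\e)\geq\overline v_i(x_0)-\delta>g_i(x_\e)$.
The subsolution inequality in (\ref{HJB}) and the bound $h_k(z)\leq\min\{z,1/k\}$ give
\[
-C\leq\sum_{i\to l}\lambda_{il}h_{\kappa_\e}\Big(\frac{V_l^\e(x_\e)-V_i^\e(x_\e)}\e\Big)
\leq-\frac{\lambda_{ij}\delta}\e+\frac{\lambda_i}{\kappa_\e},
\]
with $C$ independent of $\e$. This is impossible for small $\e$. Thus $u\doteq\overline v$ is a
subsolution.

If $\kappa=0$, put instead $u_i=\overline v^{\M_k}$ for $i\in\M_k$. Then (a1) is trivial, and (a2) is
void unless $S$ is a group. For a group, (a2) follows from Step 2, since $u^S=\overline v^S$ and
$u\geq\overline v$.

In both cases, Theorem \ref{comparison} gives $\overline v\leq u\leq\underline v\leq\overline v$.
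Hence these functions coincide with the unique solution $v$, and $V^\e\to v$ locally uniformly. If
$\kappa=0$, then $v$ is constant on each group.

\textbf{Step 4.} Steps 1--3 are unchanged if $b,\sigma,f,g$ depend on $\e$, satisfy (A1)-(A2) with
fixed constants, and converge locally uniformly. Suppose that
$|V_i^{\e_n}(x_n)-v_i(x_n)|\geq\delta>0$ with $\e_n\to0$. By pointwise convergence, there are
$\e_n'\to0$ such that $V_i^{\e_n'}(x_n)-v_i(x_n)\to0$. By the Arzel\`a-Ascoli theorem, the data
translated by $x_n$ converge locally uniformly along a subsequence. Then $V^{\e_n}(x_n+\cdot)$ and
$V^{\e_n'}(x_n+\cdot)$ converge to the solution of the same limit system. Evaluating at the origin
gives a contradiction. So the convergence is uniform, and the last claim follows from Theorem
\ref{prelimit}.
\end{proof}

\section{Aggregation of regimes}\label{AG}

In this section, (A1)-(A3) hold and $v$ is the limit in Theorem \ref{main}. We begin with two cases
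in which the limit is an ordinary system of $L$ obstacle problems.

\begin{theorem}\label{averaged}
Suppose that $\kappa=0$, or that $g_i$ depends only on the group of $i$. Then $v_i=w_k$ for
$i\in\M_k$, where $w$ is the unique bounded continuous viscosity solution to
\begin{equation}\label{avg}
\min\Big\{rw_k-H_{\M_k}\big(F(x,v-w_k,Dw_k,D^2w_k)\big),\ w_k-\max_{i\in\M_k}g_i\Big\}=0,
\qquad k=1,\ldots,L.
\end{equation}
\end{theorem}

\begin{proof}
For $\kappa=0$, we have seen that $v$ is constant on groups. In the other case, (a1) and (b1) give
$v_i\leq\max\{g_j,v_j\}=v_j$ for $i\to j$, and irreducibility gives the same conclusion. Then
(\ref{avg}) follows from (a2), (b1), and (b2) with $S=\M_k$.

Conversely, any solution to (\ref{avg}) defines a solution to the limit system. Indeed, (a1) and
(b1) are clear, and the hypothesis of (b2) holds only when $S$ is a group. For a proper subset $S$
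of $\M_k$, (a2) is void if $\kappa=0$, and otherwise follows from $g^S=g^{\M_k}$ and
$H_S\geq H_{\M_k}$. Uniqueness now follows from Theorem \ref{comparison}.
\end{proof}

For $\kappa=\zeta=0$ and $g_i\equiv g$, equation (\ref{avg}) is the averaged equation of
\cite[Section 6]{LWXZ}. That paper works with $d=1$, does not require bounded data or
non-degeneracy, and assumes that the value function is Lipschitz. Theorem \ref{averaged} shows that
neither ambiguous rates nor a regime-dependent reward destroys aggregation by itself.

We now allow both. Call a group \emph{complete} if $i\to j$ for all distinct $i,j$ in it, and set
$H_\emptyset=+\infty$.

\begin{theorem}\label{complete}
Suppose that every group is complete. Then
\begin{equation}\label{maxform}
v_i=\max\{w_k,g_i\},\qquad i\in\M_k,
\end{equation}
where $w$ is the unique bounded continuous function such that $w_k\geq\min_{i\in\M_k}g_i$ and
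\begin{equation}\label{multi}
H_{\{i\in\M_k:\,g_i(x)\leq w_k(x)\}}(F)\ \leq\ rw_k(x)\ \leq\ H_{\{i\in\M_k:\,g_i(x)<w_k(x)\}}(F)
\end{equation}
for all $k$. Here $F=F(x,v-w_k,Dw_k,D^2w_k)$, with $v$ given by (\ref{maxform}). The left inequality
is meant in the viscosity supersolution sense, and the right one in the subsolution sense.
\end{theorem}

\begin{proof}
Every nonempty subset of $\M_k$ belongs to $\C$. Put $w_k=v_{\M_k}$. Then (b1), together with (a1)
for a minimizing $j$, gives (\ref{maxform}). Fix $x$. For $S=\{i\in\M_k:g_i(x)\leq w_k(x)\}$, we
have $v_j(x)>w_k(x)$ for $j\in\M_k\setminus S$, so $v_S=w_k$ near $x$. Thus (b2) gives the left
inequality. For $S=\{i\in\M_k:g_i(x)<w_k(x)\}$, if it is nonempty, we have $v^S=w_k>g^S$ near $x$.
Thus (a2) gives the right inequality.

Conversely, let $w$ have the stated properties, and define $v$ by (\ref{maxform}). Then
$v_{\M_k}=w_k$, and (a1) and (b1) hold. Let $S\subset\M_k$. If $v^S(x)>g^S(x)$, then $v^S=w_k$ near
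$x$ and $S\subset\{i\in\M_k:g_i(x)<w_k(x)\}$. If $v_S(x)<v_j(x)$ for all $j\in\partial S$, then
$v_S=w_k$ near $x$ and $S\supset\{i\in\M_k:g_i(x)\leq w_k(x)\}$. So (a2) and (b2) follow from
(\ref{multi}) and the last property in (\ref{Hprop}). Theorem \ref{comparison} gives uniqueness.
\end{proof}

\begin{remark}\label{dirichlet}
Let $L=1$, $\widehat Q=0$, and $0<\kappa<\infty$, and suppose that only $g$ depends on the regime.
Then all $F_i$ equal one scalar operator $F$, and
\[
H_S(F)=F+\Lambda_S/\kappa,\qquad\Lambda_S\doteq-\rho(\widetilde Q_S),
\]
where $\Lambda_S$ is the principal Dirichlet eigenvalue of $S$. In (\ref{multi}), the source term
therefore jumps each time $w$ crosses one of the rewards. With two regimes, this is an equation of
two-phase membrane type \cite{SUW}, with the smaller reward as an additional obstacle.

There is also an exact test for the ambiguity of the rates to have no effect, valid for any
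irreducible $\widetilde Q$. Let $U$ be the limit for $\kappa=0$. Then $v_i=U$ for all $i$ if and
only if, for each $S\in\C$ other than $\M$,
\[
rU-F(x,DU,D^2U)\leq\Lambda_S/\kappa\quad\text{on }\{U>g^S\}
\]
in the viscosity sense. Indeed, this is (a2) for $(U,\ldots,U)$ and $S$, and the remaining
conditions of Definition \ref{def} follow from (\ref{avg}).
\end{remark}

By (\ref{maxform}), when the groups are complete, all \emph{continuing} regimes of a group, namely
those with $v_i(x)>g_i(x)$, have the same value. In other graphs, a regime with a high reward acts
as a barrier, because the adversary cannot move the chain through it without offering that reward.

\begin{theorem}\label{bottleneck}
Let $\widehat Q=0$, and let $f$ and $g$ be independent of $x$. Then
\begin{equation}\label{path}
v_i=\min_{(W,S)}\max\Big\{\max_{j\in W\cup S}g_j,\ \frac{H_S(f)}r\Big\},
\end{equation}
where $S\in\C$ and $W$ is a path of arrows, possibly of length zero, from $i$ to a point of $S$. In
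particular, if $\kappa>0$ and some group is not complete, there are constant $f$ and $g$ for which
two continuing regimes of that group have different values.
\end{theorem}

\begin{proof}
Define $v$ by (\ref{path}). We check that it solves the limit system. Condition (b1) is clear, and
(a1) follows by adding the arrow $i\to j$ at the start of an optimal path for $j$. Paths of length
zero give $v^S\leq\max\{g^S,H_S(f)/r\}$. This implies (a2), since $F\geq f$ for a test function
touching a constant from above.

For (b2), suppose that $v_S<v_j$ for all $j\in\partial S$. Take $i\in S$ with $v_i=v_S$, and an
optimal pair $(W,S')$ for $i$. Each $j\in W\cup S'$ has $v_j\leq v_i$, so $j\notin\partial S$. All
these points are reached from $i$ inside $W\cup S'$, and hence $S'\subset S$. Thus
$rv_S\geq H_{S'}(f)\geq H_S(f)$. This implies (b2), since $F\leq f$ for a test function touching a
constant from below.

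For the last claim, take distinct $i,j$ in one group with $\lambda_{ij}=0$. Let $g_i=g_j=-1$, and
let all other stopping rewards be very large. Let $f_i=1+\lambda_j/\kappa$, where $1/\infty=0$, and
let all other running rewards vanish. Every arrow from $i$ leads to a very large reward, so
(\ref{path}) gives $rv_i=f_i+\lambda_i/\kappa$. It also gives $0\leq rv_j\leq\lambda_j/\kappa$.
Hence $v_i>v_j>-1$.
\end{proof}

\section{Stock selling}\label{SS}

In this section, we modify the selling problem of \cite[Section 7]{LWXZ} by letting the fast chain
drive the \emph{transaction fee}. Let $\M=\{1,2\}$ be a single group, and let $\widehat Q=0$,
$\theta=0$, and $f=0$. Let
\[
dX_t=bX_tdt+\sigma X_tdB_t,\quad X_0=x>0,\qquad g_i(x)=x-K_i,
\]
where $b<r$, $\sigma>0$, and $K_1>K_2>0$. Thus the price is trusted, the switching rates are not,
and regime 1 has the high fee. The rewards are unbounded, and a truncation will be used in the
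proof.

Let $\beta>1$ and $-\gamma<0$ be the roots of $\frac12\sigma^2n(n-1)+bn=r$. With the constant fee
$K_2$, the classical selling threshold is $x_0=\beta K_2/(\beta-1)$. For $\xi>0$ and $t\geq1$, put
\begin{align*}
D(t)&=\frac{\gamma t^\beta+\beta t^{-\gamma}}{\beta+\gamma}-1,\\
N(\xi,t)&=(\xi-K_2)t^\beta-\frac{\beta-1}{\beta+\gamma}(\xi-x_0)^+(t^\beta-t^{-\gamma})-\xi t+K_1.
\end{align*}
By the weighted arithmetic-geometric mean inequality, $D(t)>0$ for $t>1$.

\begin{theorem}\label{stock}
In this model, let $\e\eta_\e\to\kappa\in(0,\infty)$, and put $c=\lambda_{12}/\kappa$. There is a
unique pair $0<x_1<x_2$ such that
\begin{equation}\label{thresholds}
\min_{t>1}\frac{N(x_1,t)}{D(t)}=\frac cr,\qquad\text{with the minimum attained at }t=\frac{x_2}{x_1}.
\end{equation}
Put $y=\min\{x_0,x_1\}$. Then, locally uniformly on $(0,\infty)$, $V_1^\e\to v_1=w$ and
$V_2^\e\to v_2=\max\{w,g_2\}$, where
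\begin{equation}\label{w}
w(x)=
\begin{cases}
(y-K_2)(x/y)^\beta,&0<x\leq y,\\
x-K_2,&y\leq x\leq x_1,\\
x-K_1+N(x_1,x/x_1)-\frac crD(x/x_1),&x_1\leq x\leq x_2,\\
x-K_1,&x\geq x_2.
\end{cases}
\end{equation}
The stopping regions of the limit are $\{v_1=g_1\}=[x_2,\infty)$ and $\{v_2=g_2\}=[y,\infty)$. Each
$V_i^\e$ is $C^1$, and so is $v_1$. Finally, the number
\begin{equation}\label{critical}
\kappa^*=\frac{\lambda_{12}}r\max_{t>1}\frac{D(t)}{K_1+K_2(t^\beta-\beta t)/(\beta-1)}
\end{equation}
belongs to $(0,\infty)$, and the following holds.

{\rm(i)} If $\kappa\leq\kappa^*$, then $x_1\geq x_0$, with equality only for $\kappa=\kappa^*$. The
function $v_2$ is the classical value function for the constant fee $K_2$, and it is $C^1$.

{\rm(ii)} If $\kappa>\kappa^*$, then $x_1<x_0$, and smooth fit fails for $v_2$:
\[
v_2'(x_1-)=\beta(1-K_2/x_1)<1=v_2'(x_1+).
\]
\end{theorem}

\begin{proof}
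\textbf{Step 1.} Since $\theta=0$, $B$ is a Brownian motion under every $\mathbb Q$. For
$\tau\in\mathcal T$,
\[
\EQ[e^{-r\tau}X_\tau]=x-(r-b)\EQ\int_0^\tau e^{-rt}X_tdt.
\]
So $V_i^\e(x)-x$ is the value for the running reward $-(r-b)x$ and the stopping reward $-K_i$. It is
nonincreasing in $x$, because $X$ is proportional to $x$. The choices $\tau=0$, $\tau=T\to\infty$,
and $a=1$ show that $g_i^+\leq V_i^\e\leq x$.

Replace this running reward by $-(r-b)\min\{x,n\}$. In the variable $\log x$, (A1)-(A2) then hold.
The value changes by at most $(r-b)\int_0^\infty e^{-rt}\mathbb E(X_t-n)^+dt$. This bound does not
depend on $\e$, and it tends to $0$ locally uniformly as $n\to\infty$. Apply Theorems \ref{main} and
\ref{complete} to the truncated problem, noting that $\Lambda_{\{1\}}=\lambda_{12}$ and
$\Lambda_\M=0$, and let $n\to\infty$. We find that $V^\e\to(w,\max\{w,g_2\})$ locally uniformly, for
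a continuous $w$ such that $g_1^+\leq w\leq x$ and $w-x$ is nonincreasing. Put
$\A w=rw-bxw'-\frac12\sigma^2x^2w''$. By stability, (\ref{multi}) gives, in the viscosity sense,
\begin{equation}\label{four}
\begin{aligned}
&\A w\geq0\ \text{ on }(0,\infty),&\qquad&\A w\leq0\ \text{ on }\{w>g_2\},\\
&\A w\geq c\ \text{ on }\{w<g_2\},&&\A w\leq c\ \text{ on }\{w>g_1\}.
\end{aligned}
\end{equation}

\textbf{Step 2.} As in Dayanik and Karatzas \cite{DK}, regard $\widetilde u=x^\gamma u$ as a
function of $s=x^{\beta+\gamma}$. Then $\widetilde u_{ss}$ is a negative multiple of $\A u$. By
(\ref{four}), $\widetilde w$ is concave. On $\{w>g_1\}$, it differs by a smooth function from the
transform of $w-c/r$, which is locally convex. At every other point, it is touched from below by the
smooth function $\widetilde g_1$. In both cases it is differentiable, and a differentiable concave
function is $C^1$. Hence $w\in C^1$.

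For fixed $\e$, the difference $V_1^\e-V_2^\e$ is bounded. So Theorem \ref{prelimit} and the same
truncation give $\A V_i^\e\geq-C_\e$ everywhere and $\A V_i^\e\leq C_\e$ on $\{V_i^\e>g_i\}$. The
preceding argument, applied to $V_i^\e+C_\e/r$, shows that $V_i^\e\in C^1$.

\textbf{Step 3.} The function $z=w-g_2$ is nonincreasing, with $z(0+)=K_2$ and $z\geq K_2-K_1$.
Suppose that $w>g_1$ everywhere. Then $\A z\leq c+rK_2-(r-b)x$ on $(0,\infty)$. At a maximum point
of $z-(\log x-n)^2$, the quantity $\log x-n$ is bounded uniformly in $n$. So this inequality gives
$-C\leq c+rK_2-(r-b)e^{n-C}$, which is false for large $n$. Therefore there are
$0<y\leq x_1<x_2<\infty$ with
\[
\{w=g_2\}=[y,x_1],\qquad\{w=g_1\}=[x_2,\infty).
\]
We show that these are the numbers in the statement.

On $(0,y)$, the function $w$ is bounded and $\A w=0$, so $w=(y-K_2)(x/y)^\beta$. The inequality
$w'(y)\leq1$ means that $y\leq x_0$. If $y<x_1$, then $w'(y)=1$ and so $y=x_0$. Hence
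$y=\min\{x_0,x_1\}$, and
\[
w(x_1)=x_1-K_2,\qquad x_1w'(x_1)=\beta(x_1-K_2)-(\beta-1)(x_1-x_0)^+.
\]
Let $W$ be the solution to $\A W=c$ on $[x_1,\infty)$ with these initial data. It is the third
expression in (\ref{w}). By (\ref{four}), $w=W$ on $[x_1,x_2]$. This proves (\ref{w}).

The function $W-g_1$ is positive on $[x_1,x_2)$, and it vanishes at $x_2$ together with its
derivative. On $(x_2,\infty)$, (\ref{four}) gives $\A g_1\geq c$. The inequality is strict, since
$\A g_1$ is strictly increasing. So the transform of $W-g_1$ is strictly convex there, and $W>g_1$.
Hence $N(x_1,t)\geq(c/r)D(t)$ for $t>1$, with equality only at $t=x_2/x_1$. This proves
(\ref{thresholds}).

\textbf{Step 4.} For $t>1$, we have $\partial_\xi N=t^\beta-t>0$ when $\xi<x_0$. When $\xi>x_0$, the
weighted arithmetic-geometric mean inequality gives
\[
\partial_\xi N=\frac{(1+\gamma)t^\beta+(\beta-1)t^{-\gamma}}{\beta+\gamma}-t>0.
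\]
Therefore $\xi\mapsto\min_{t>1}N(\xi,t)/D(t)$ is strictly increasing on the set of those $\xi$ for
which the minimum is attained. Together with Step 3, this proves the uniqueness of $(x_1,x_2)$.

The point $x_0$ belongs to this set. Indeed,
\[
N(x_0,t)=K_1+\frac{K_2(t^\beta-\beta t)}{\beta-1}\geq K_1-K_2>0,
\]
so the ratio tends to $+\infty$ as $t\downarrow1$. As $t\to\infty$, it tends to
$l=K_2(\beta+\gamma)/(\gamma(\beta-1))$ from below, because $N(x_0,t)-lD(t)=-x_0t+O(1)$. So its
minimum is attained and positive, and by (\ref{critical}) it equals $\lambda_{12}/(r\kappa^*)$.
Comparing with (\ref{thresholds}), we see that $x_1-x_0$ has the sign of $\kappa^*-\kappa$. Claims
(i) and (ii) now follow from (\ref{w}).
\end{proof}

Formula (\ref{w}) can be read as follows for an investor who currently faces the high fee. Below
$y$, she waits for the price to rise. On $[y,x_1]$, her position is worth a sale at the low fee. On
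$(x_1,x_2)$, delay has become so costly to her that the adversary pays to withhold the low fee. From
$x_2$ on, she accepts the high fee. Since $x_2<\infty$, the two regimes fail to aggregate for
\emph{every} $\kappa\in(0,\infty)$. In contrast, the value in the low-fee regime does not change at
all until $\kappa$ passes $\kappa^*$.

For an exact illustration, take $r=\sigma=\lambda_{12}=1$, $b=0$, $K_1=8$, and $K_2=7$. Then
$\beta=2$, $\gamma=1$, and $x_0=14$. Table \ref{table} lists three cases, and its last column
verifies (\ref{thresholds}) in each of them. The middle row shows that $\kappa^*=1/12$.

\begin{table}[htbp]
\centering
\caption{Threshold levels and loss of smooth fit}\label{table}
\medskip
\renewcommand\arraystretch{1.25}
\begin{tabular}{|c|c|c|c|}
\hline
$\kappa$ & $(y,x_1,x_2)$ & $v_2'(y-)$ & $t\,[N(x_1,t)-cD(t)]$\\
\hline
$1/85$ & $(14,\,76,\,114)$ & $1$ & $(2t-3)^2(5t-4)$\\
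\hline
$1/12$ & $(14,\,14,\,28)$ & $1$ & $(t-2)^2(3t-2)$\\
\hline
$4/15$ & $(11.4,\,11.4,\,19)$ & $44/57$ & $(3t-5)^2(7t-2)/20$\\
\hline
\end{tabular}
\end{table}

\end{document}
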